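# Counting the Selgrade bundles of linear delay systems with controlled coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autonomous linear delay system with an invertible matrix at the largest delay has infinitely many Selgrade bundles. It is shown that only finitely many remain when arbitrarily small controls act on all coefficient matrices, provided that the system is not a scalar equation with one delay. For scalar equations whose intermediate delays enter only through the controls, the number of bundles is determined up to constant factors. Let the two largest delays be $1$ and $\tau\in(0,1)$, and let the controls have small amplitude $\rho$. Then the number has order $\rho^{-1/\tau}$ if the coefficient at the largest delay is kept fixed, and order $\rho^{-1}\log(1/\rho)$ if it is controlled as well. The count rests on a comparison, at high frequencies, with the Cauchy–Riemann equation on a cylinder.

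## 1. Introduction

We ask how many Selgrade bundles the control semiflow of a linear delay system has. The systems are
$$
\dot x(t)=\sum_{i=0}^{p}\,[A_i+u_i(t)]\,x(t-h_i),\qquad u=(u_0,\dots,u_p)\in\mathcal U, \tag{1.1}
$$
with $p\ge1$, delays $0=h_0<\dots<h_p=1$, and matrices $A_i\in\mathbb R^{n\times n}$. The controls belong to
$$
\mathcal U=\{u\in L^\infty(\mathbb R,(\mathbb R^{n\times n})^{p+1})\mid \|u_i(t)\|\le\rho\text{ for }i<p\text{ and }\|u_p(t)\|\le\sigma\text{ a.e.}\}.
$$
We always assume $\det A_p\neq0$ and $0\le\sigma<\|A_p^{-1}\|^{-1}$. By a theorem of Blumenthal and Latushkin [2], the associated linear semiflow has a finest sequence of finite dimensional, exponentially separated subbundles, the Selgrade bundles. We denote their number by $N(\rho,\sigma)\le\infty$.

Colonius [5] introduced control semiflows and Selgrade decompositions for delay systems with additive controls. There the homogeneous part is autonomous, and each of the infinitely many real parts of characteristic roots gives a bundle. Thus $N(0,0)=\infty$. Controls in the coefficients can merge bundles. A single exponential separation survives small perturbations (cf. Feng [7]), but the admissible size depends on the separation.

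Several methods produce separations for nonautonomous delay equations. They use positivity (Mierczyński, Novo, and Obaya [16]), small delays (Chen [4]), or frequency inequalities (Anikushin [1]). For scalar periodic equations with one delay and feedback of one sign, the Floquet multipliers have infinitely many gaps; see Mallet-Paret and Sell [13] and Mallet-Paret and Nussbaum [12]. This is due to monotonicity of the zero number, which is lost when there is a second delay. To our knowledge, neither finiteness nor the size of $N(\rho,\sigma)$ has been studied.

We obtain two main results. By Theorem 5.1, $N(\rho,\sigma)$ is finite whenever $\rho,\sigma>0$ and $(n,p)\ne(1,1)$. The second result concerns the scalar equation
$$
\dot x(t)=a_0x(t)+ax(t-1)+\sum_{i=0}^pu_i(t)x(t-h_i),\qquad a\ne0,\quad p\ge2. \tag{1.2}
$$
Put $\tau:=h_{p-1}$. Theorem 7.2 shows that
$$
N(\rho,\sigma)\asymp Q(\rho,\sigma):=\frac1\sigma\log\Big(1+\frac{\sigma}{\rho^{1/\tau}}\Big)
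$$
uniformly for small $\rho>0$ and $0\le\sigma\le|\log\rho|^{-6}$, where $Q(\rho,0):=\rho^{-1/\tau}$. In particular, $N(\rho,\rho)\asymp\rho^{-1}\log(1/\rho)$. Only $O(1/\rho)$ of these separations can come from exponential dichotomies (Remark 7.3), so most of them cannot be obtained from spectral gap or frequency conditions. As a by-product, (1.2) has a nontrivial superexponentially decaying solution for a control with $u_p=0$ that tends to zero (Corollary 4.4).

The proofs borrow ideas from other fields. Winding the time axis around a cylinder is familiar in the physics of delay systems; cf. Giacomelli and Politi [8]. The upper bound steers one eigensolution into the next, in the spirit of the counterexamples of Meshkov [15] and Eden, Kalantarov, and Zelik [6]. The lower bound adapts the similarity principle for generalized analytic functions (Vekua [17]), which Kenig, Silvestre, and Wang [11] used quantitatively for Landis' conjecture. The passage from absence of chains to exponential separation is a variant of a perturbation argument of Mañé [14].

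Section 2 sets up the semiflow and gives a criterion for exponential separation. Section 3 discusses characteristic roots. Section 4 constructs controls connecting eigensolutions, and Section 5 proves finiteness. Section 6 establishes a weighted estimate for (1.2), and Section 7 counts the bundles.

**Notation:** We write $x_t(s)=x(t+s)$ for $s\in[-1,0]$ and $\theta_tu=u(t+\cdot)$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on the $A_i$ and $h_i$. The relation $f\asymp g$ means $cg\le f\le Cg$. The cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times\mathbb R$ has coordinates $(r,s)$. For given $R>0$, the helix $\iota:\mathbb R\to\mathcal C$ is the homomorphism $\iota(t)=(t\bmod1,\,t/R)$.

## 2. The control semiflow and its splittings

This section places (1.1) in the setting of [2] and reduces exponential separation to the absence of certain chains.

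With the weak$^*$ topology, $\mathcal U$ is compact and metrizable, and $\theta$ is a continuous chain transitive flow; cf. Kawan [10, Proposition 1.9]. The controls with compact support are dense. Let $Y$ be the closure of $C^1([-1,0],\mathbb R^n)$ in the Hölder space $C^{1/2}$. It is separable, the embedding $H^1\subset Y$ is continuous, and the embedding $Y\subset C([-1,0],\mathbb R^n)$ is compact. Define $\Phi_t(u)\varphi:=x_t$, where $x$ solves (1.1) with $x_0=\varphi$.

**Proposition 2.1.** *The operators $\Phi_t(u)$ are bounded and injective on $Y$. They are norm continuous in $u$ and strongly continuous in $(t,u)$.*

*Proof.* On $[-1,T]$ write $x=\bar\varphi+w(u,\varphi)$, where $\bar\varphi$ extends $\varphi$ by the constant $\varphi(0)$. Then $w$ vanishes on $[-1,0]$ and, by Gronwall's lemma, has Lipschitz constant at most $C_T\|\varphi\|_\infty$.

Let $u^j\to u$, and let $\varphi_j\to\varphi$ uniformly. The Arzelà–Ascoli theorem and uniqueness of solutions give $w(u^j,\varphi_j)\to w(u,\varphi)$ uniformly, hence in $C^{1/2}$ by interpolation. The unit ball of $Y$ is precompact in the uniform norm, so $\sup_{t\le T}\|\Phi_t(u^j)-\Phi_t(u)\|\to0$. For $\varphi\in C^1$ the map $t\mapsto x_t$ is continuous in $H^1$, and strong continuity follows by density.

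Injectivity is seen as in [5]. If $x_t=0$ with $0<t\le1-h_{p-1}$, then $[A_p+u_p(s)]x(s-1)=0$ for almost all $s\in[0,t]$, so $x_0=0$. Larger $t$ are covered by iteration. $\square$

**Remark 2.2.** The space $\mathbb R^n\times L^2$ of [5] is not suitable for controls in the coefficients. The functional $\varphi\mapsto\int_0^1u_p(s)\varphi(s-1)\,ds$ on $L^2$ does not depend continuously in norm on $u\in\mathcal U$.

**Definition 2.3.** A *splitting of dimension* $d\ge1$ is a norm continuous family of projections $P_u$, $u\in\mathcal U$, of rank $d$ with $P_{\theta_tu}\Phi_t(u)=\Phi_t(u)P_u$ such that, for some $K,\gamma>0$,
$$
\|\Phi_t(u)f\|\le Ke^{-\gamma t}\|\Phi_t(u)e\| \tag{2.1}
$$
for all $t\ge0$, $u\in\mathcal U$, and unit vectors $e\in\operatorname{im}P_u$, $f\in\ker P_u$.

The Gelfand number $c_d(A)$ of an operator $A$ is the infimum of $\|A|_F\|$ over closed subspaces $F$ of codimension $d-1$. Proposition 2.1 verifies the hypotheses of [2, Theorems A and B] and of Blumenthal and Morris [3, Theorem 3]. These results yield the following.

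**Theorem 2.4.** *(i) The nonempty asymptotically compact attractors of the projectivized semiflow are precisely the projectivized ranges of the splittings. They form an increasing sequence with one term for each Selgrade bundle. Thus $N(\rho,\sigma)$ is the number of integers which occur as dimensions of splittings.*

*(ii) A splitting of dimension $d$ exists if there are $K,\gamma>0$ with*
$$
c_{d+1}(\Phi_t(\theta_su))\le Ke^{-\gamma t}c_d(\Phi_{t+1}(u))\quad\text{for all }u\in\mathcal U,\ t\ge0,\ s\in[0,1].
$$

A vertical line without characteristic roots for $u=0$ determines a spectral decomposition $Y=V^+\oplus V^-$. Here $V^+$ is finite dimensional and belongs to the roots on the right; cf. Hale and Verduyn Lunel [9, Chapter 7]. An *$\varepsilon$-chain from $V^+$ to $V^-$* consists of $u\in\mathcal U$ and $\varphi_0,\dots,\varphi_q\in Y$ with $0\neq\varphi_0\in V^+$, $\varphi_q\in V^-$, and
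$$
\|\varphi_{j+1}-\Phi_1(\theta_ju)\varphi_j\|\le\varepsilon\|\varphi_j\|\quad\text{for }0\le j<q. \tag{2.2}
$$

**Lemma 2.5.** *Let $d=\dim V^+\ge1$. If for some $\varepsilon>0$ there is no $\varepsilon$-chain from $V^+$ to $V^-$, then there is a splitting of dimension $d$.*

*Proof.* For $u$ with compact support and $t$ large put
$$E_u=\Phi_t(\theta_{-t}u)V^+,\qquad F_u=\Phi_t(u)^{-1}V^-.$$
These spaces do not depend on $t$ and form invariant families. We have $\dim E_u=d$, and $F_u$ is closed with codimension at most $d$. If $\varphi_0,\dots,\varphi_j$ satisfy (2.2) and $0\ne\varphi_0\in E_u$, then
$$
\operatorname{dist}(\Phi_1(\theta_ju)\varphi_j,F_{\theta_{j+1}u})\ge\varepsilon\|\varphi_j\|. \tag{2.3}
$$
Otherwise we could jump into $F_{\theta_{j+1}u}$ and extend by exact orbits at both ends, obtaining an $\varepsilon$-chain from $V^+$ to $V^-$.

Let $M$ bound $\|\Phi_s(u)\|$ for $s\in[0,1]$ and $u\in\mathcal U$. For $e\in E_u$ and $f\in F_u$, the case $j=0$ of (2.3) gives
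$$
M\|e+f\|\ge\varepsilon\|e\|,\qquad M\|\Phi_s(u)e\|\ge\varepsilon\|e\|\quad\text{for }s\in[0,1]. \tag{2.4}
$$
Hence $Y=E_u\oplus F_u$ and $\|f\|\le M'\|e+f\|$ with $M'=1+M/\varepsilon$.

Now let $e,f$ be unit vectors with images $e_j,f_j$ under $\Phi_j(u)$, and put $\delta=\varepsilon/(MM')$. The sequence $\varphi_0=e$, $\varphi_j=e_j+\delta(1+\delta)^{j-1}f_j$ for $j\ge1$ satisfies (2.2). By (2.3),
$$
M\|e_j\|\ge\|e_{j+1}\|\ge\varepsilon\|\varphi_j\|\ge\frac{\varepsilon}{M'}\,\delta(1+\delta)^{j-1}\|f_j\|.
$$
Together with (2.4), this proves (2.1) for $E_u,F_u$, with constants independent of $u$.

We have $c_{d+1}(\Phi_t(\theta_su))\le\|\Phi_t(\theta_su)|_{F_{\theta_su}}\|$, while $c_d(\Phi_{t+1}(u))$ is at least the minimum of $\|\Phi_{t+1}(u)e\|$ over unit vectors $e\in E_u$. So (2.1) and (2.4) give the inequality in Theorem 2.4(ii) for all $u$ with compact support. By norm continuity it extends to $\mathcal U$. $\square$

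## 3. Characteristic roots

Here we record how a splitting divides the characteristic roots and where the large roots lie.

For a constant control $u$, a *root* is a number $\lambda\in\mathbb C$ such that $e^{\lambda t}v$ solves (1.1) for some $0\ne v\in\mathbb C^n$. Fix a splitting of dimension $d$ and complexify. Since $P_u$ commutes with $\Phi_t(u)$, inequality (2.1) shows that the eigenfunctions for $\lambda$ either all lie in $\operatorname{im}P_u$ or all lie in $\ker P_u$. We call $\lambda$ *upper* or *lower*, respectively.

Let $\lambda,\lambda'$ be roots for $u=0$. A *connection from $\lambda$ to $\lambda'$* is a nonzero solution on $\mathbb R$, for some $u\in\mathcal U$ with compact support, which equals an eigensolution $\operatorname{Re}(e^{\lambda t}v)$ near $-\infty$ and an eigensolution $\operatorname{Re}(e^{\lambda't}v')$ near $+\infty$.

**Lemma 3.1.** *(i) There are at most $d$ upper roots, and each has larger real part than every lower root. If $\lambda$ is lower, then $d$ is at most the number of roots, with multiplicity, whose real part exceeds $\operatorname{Re}\lambda$.*

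*(ii) Along a continuous path of constant controls, roots, and eigenfunctions, a root remains upper or remains lower.*

*(iii) If $\lambda$ is upper and there is a connection from $\lambda$ to $\lambda'$, then $\lambda'$ is upper.*

*Proof.* Assertion (i) follows from (2.1), since $\operatorname{im}P_u$ is spanned by generalized eigenfunctions of upper roots. Assertion (ii) holds by continuity of $P_u$.

For (iii), note that $\theta_tu\to0$ for $t\to\pm\infty$. Hence
$$q(t):=\|(I-P_{\theta_tu})x_t\|\,/\,\|P_{\theta_tu}x_t\|\to0\quad\text{for }t\to-\infty.$$
By (2.1), $q(t)\le Ke^{-\gamma(t-s)}q(s)$ for $s\le t$, so $q\equiv0$. Thus $\|(I-P_0)x_t\|=o(\|x_t\|)$ for $t\to\infty$, and $\lambda'$ cannot be lower. $\square$

The next lemma is a version of the classical asymptotics of root chains.

**Lemma 3.2.** *Let $u=0$, and let $\mu$ be a simple eigenvalue of $A_p$ with right and left eigenvectors $v,w$, where $w^*v=1$. Fix a value of $\log\mu$. For $k\in\mathbb Z$ with $|k|$ large there are roots*
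$$
\lambda_k=2\pi ik-\log(2\pi ik)+\log\mu+o(1) \tag{3.1}
$$
*with vectors $v_k\to v$. They depend continuously on $(A_0,\dots,A_p)$ in a neighborhood independent of $k$. If $p\ge2$ and $\tau=h_{p-1}$, then for $k\to+\infty$*
$$
\operatorname{Re}\lambda_k=\log\frac{|\mu|}{2\pi k}+(2\pi k)^{\tau-1}\Big(\operatorname{Re}\big[c_\mu\,w^*A_{p-1}v\,e^{-2\pi ik\tau}\big]+o(1)\Big), \tag{3.2}
$$
*where $c_\mu=\exp(-i(1-\tau)\pi/2-\tau\log\mu)$.*

*Proof.* A number $\lambda$ is a root if and only if $\lambda e^\lambda$ is an eigenvalue of
$$M(\lambda)=A_p+\sum_{i<p}A_ie^{(1-h_i)\lambda}.$$
Put $\lambda=2\pi ik-\log(2\pi ik)+z$ with $|z-\log\mu|\le1$. Then $|e^\lambda|\asymp1/|k|$, so $M(\lambda)\to A_p$. The eigenvalue of $M(\lambda)$ near $\mu$ is holomorphic in $z$. Equating it with $\lambda e^\lambda$ gives
$$
e^z\big(1+O(|k|^{-1}\log|k|)\big)=\mu+w^*(M(\lambda)-A_p)v+O(\|M(\lambda)-A_p\|^2).
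$$
By Rouché's theorem there is exactly one solution $z_k$. It depends continuously on the coefficients, and $z_k\to\log\mu$. For $p\ge2$ we obtain
$$z_k=\log\mu+\mu^{-1}w^*A_{p-1}v\,e^{(1-\tau)\lambda_k}+o(k^{\tau-1}),$$
which yields (3.2). $\square$

For (1.2) we have $\mu=a$, and the characteristic equation is $\lambda-a_0=ae^{-\lambda}$. Its large roots satisfy $\operatorname{Re}\lambda=-\log|\lambda|+O(1)$ and $\lambda e^\lambda\to a$, so they lie in the discs used above. Hence all but finitely many roots are simple and among the $\lambda_k$, and
$$
|a|e^{-\operatorname{Re}\lambda_k}=|\lambda_k-a_0|=2\pi|k|+O(1). \tag{3.3}
$$

## 4. Connections between eigensolutions

In this section we first write down approximate connections and then absorb their defects into the controls. A term $u_i(t)x(t-h_i)$ can absorb a defect only where $x(t-h_i)$ is not small. The following lemma removes the defect at the other times.

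**Lemma 4.1.** *Let $Ly=\dot y-By-B'y(\cdot-1)$ with constant matrices $B,B'$, and let $\ell>0$ with $\ell\|B\|\le1$. Let $J_j=[t_j-2\ell,t_j+2\ell]$ be finitely many disjoint intervals with $J_i\cap(J_j+1)=\emptyset$ for all $i,j$. For every bounded measurable $f$ there is a Lipschitz function $b$, vanishing outside the $J_j$, such that*
$$
f+Lb=0\ \text{ on }[t_j-\ell,t_j+\ell],\qquad \ell^{-1}|b|+|\dot b|\le C\sup_{J_j}|f|\ \text{ on }J_j,
$$
*with an absolute constant $C$.*

*Proof.* Let $b=0$ on the first quarter of $J_j$, solve $\dot b=Bb-f$ on the middle half, and return linearly to $0$ on the last quarter. By assumption, $b(\cdot-1)=0$ on $J_j$. $\square$

**Proposition 4.2.** *Let $n=2$, $p=1$, $\sigma>0$, and let $A_1$ have a nonreal eigenvalue $\mu$. For $|k|$ large and $|k+l|\le1$ there is a connection from $\lambda_k$ to $\lambda_l$.*

*Proof.* Put $\nu=-\operatorname{Re}\lambda_k$ and $\Omega=|\operatorname{Im}(\lambda_k-\lambda_l)|/2$. By (3.1) we have $e^\nu\asymp\Omega$, $\cos\Omega\to0$, and $\operatorname{Re}\lambda_l+\nu\to0$. For $y=e^{\nu t}x$ and $u_0=0$ the equation reads
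$$
Ly:=\dot y-(\nu I+A_0)y-e^\nu A_1y(\cdot-1)=e^\nu u_1y(\cdot-1).
$$
Fix $T\ge1$. Let $\alpha$ increase linearly from $0$ to $1$ on $[0,T]$ and be constant on either side. Put
$$
y^0=(1-\alpha)\operatorname{Re}(e^{(\lambda_k+\nu)t}v_k)+\alpha\operatorname{Re}(e^{(\lambda_l+\nu)t}v_l).
$$
Below, $|k|$ is large depending on $T$, and the constants do not depend on $T$. The defect $f=Ly^0$ is supported in $[0,T+1]$, and $|f|\le C\Omega/T$. Since $z\mapsto\operatorname{Re}(zv)$ is an isomorphism $\mathbb C\to\mathbb R^2$,
$$|y^0(t)|\ge c|\cos\Omega t|-o(1)\quad\text{on }[-2,T+2].$$

Apply Lemma 4.1 with $\ell=1/(100\Omega)$ at the zeros $t_j\in[-2,T+4]$ of $\cos\Omega(t-1)$. This is possible because $\cos\Omega\to0$. Then $|b|\le C/T$. The function $y=y^0+b$ satisfies $|Ly|\le C\Omega/T$, and $Ly$ is supported in $[-1,T+3]$.

Where $Ly(t)\ne0$, we have $|\cos\Omega(t-1)|\ge\sin(1/100)$, hence $|y(t-1)|\ge c$ if $T$ is large. At these times define
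$$u_1(t)=e^{-\nu}\,Ly(t)\,y(t-1)^\top/|y(t-1)|^2,$$
and put $u_1(t)=0$ otherwise. Then $\|u_1\|\le C/T\le\sigma$ for large $T$. $\square$

In the scalar case, the complex amplitudes of consecutive eigensolutions have different winding numbers on $\mathcal C$. A connecting amplitude must therefore have a zero, and near it we use the delay $\tau$. The control $u_p$ serves to make the delayed value $x(t-\tau)$ exponentially large there.

**Proposition 4.3.** *For equation (1.2) there are $c_1,C_1,k_1>0$ with the following property. For $k\ge k_1$ and $\zeta\in\mathbb C$ with $|\zeta|=1$ there are a control vanishing for $|t|\ge7k$ and a solution with*
$$
x(t)=\operatorname{Re}(\zeta e^{\lambda_kt})\ \text{ for }t\le-7k,\qquad x(t)=\operatorname{Re}(\zeta e^{\lambda_{k+1}t})\ \text{ for }t\ge7k-1.
$$
*Either of the following can be achieved, with all other components of $u$ equal to zero:*

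*(I) $|u_{p-1}|\le C_1k^{-\tau}$, and $|x(t)|\le C_1e^{t\operatorname{Re}\lambda_k}$ for $|t|\le7k$;*

*(II) $|u_{p-1}|\le C_1k^{-\tau}e^{-\kappa}$ and $|u_p|\le C_1\kappa/k$, for any prescribed $\kappa\in[1,c_1k]$.*

*Proof.* Write $\lambda_k=-\nu+i\omega$, $\Lambda=\lambda_k-a_0$, and $R=|\Lambda|=|a|e^\nu$. By (3.1), $\Lambda/R\to i$ and $\cos\omega\to0$. The numbers $\varpi=R(\lambda_{k+1}-\lambda_k-2\pi i)$ are bounded, because $\lambda_{k+1}-\lambda_k\to2\pi i$ and
$$e^{\lambda_{k+1}-\lambda_k}=\Lambda/(\lambda_{k+1}-a_0)=1+O(1/R).$$
For $y=e^{\nu t}x$, equation (1.2) becomes
$$
Ly:=\dot y-(\nu+a_0)y-ae^\nu y(\cdot-1)=\sum_{i=0}^pe^{\nu h_i}u_i\,y(\cdot-h_i). \tag{4.1}
$$
For every complex $C^1$ function $w$,
$$
L(e^{i\omega t}w)=e^{i\omega t}\big(\dot w+\Lambda[w-w(\cdot-1)]\big). \tag{4.2}
$$

**Step 1:** We choose an amplitude $W$ on $\mathcal C$.

Let $\epsilon=\min(\tau,1-\tau)/12$, and let $D_j$ be the closed disc of radius $j\epsilon$ around the origin. The rectangle $\Pi=[7\epsilon,1-7\epsilon]\times[-5\epsilon,5\epsilon]$ is disjoint from $D_5$ and contains $D_5\pm(\tau,0)$. There is a smooth function $W_*$, vanishing only at the origin, with
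$$
W_*=1\text{ on }\{s\le-1\}\text{ and on }\Pi,\qquad W_*=s+ir\text{ on }D_5,\qquad W_*=e^{2\pi ir}\text{ on }\{s\ge1\}.
$$
Indeed, near each of these four sets, the quotient of the prescribed function by $1-e^{2\pi(s+ir)}$ has a smooth logarithm. Extend these logarithms to a smooth function $H$ on $\mathcal C$, and take $W_*=(1-e^{2\pi(s+ir)})e^H$.

Fix smooth cutoffs $\chi_0,\chi_1$. Let $\chi_0=0$ for $s\le1/2$ and $\chi_0=1$ for $s\ge1$. Let $\chi_1=1$ on $\Pi$ and $\chi_1=0$ on $D_5\cup\{|s|\ge1\}$. The number $\gamma=i+(1+\Lambda)/R$ tends to $2i$, so $\gamma e^{i\omega\tau}=e^\beta$ with bounded $\beta$. Define
$$
\begin{aligned}
&\text{in case (I):}&& W=W_*e^{\varpi s\chi_0},&& h=\tau,\quad\kappa=1;\\
&\text{in case (II):}&& W=W_*e^{\varpi s\chi_0+(\kappa+\beta)\chi_1},&& h=1.
\end{aligned}
$$
In both cases $|\nabla W|\le C\kappa|W|$ outside $D_1$. Put
$$Z(t)=\zeta e^{i\omega t}W(\iota(t)),\qquad y^0=\operatorname{Re}Z,\qquad m=|Z|.$$
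Then $e^{-\nu t}y^0$ equals the two prescribed eigensolutions for $t\le-R$ and $t\ge R$, respectively.

In case (I) let $f=Ly^0$. In case (II) let $\Gamma=\iota^{-1}(D_4)$. By (4.2),
$$
Ly^0(t)=\operatorname{Re}(\zeta\gamma e^{i\omega t})=e^{-\kappa}y^0(t-\tau)\quad\text{for }t\in\Gamma, \tag{4.3}
$$
and we put $f=0$ on $\Gamma$ and $f=Ly^0$ elsewhere. In both cases (4.2) gives
$$
|f(t)|\le C\kappa\,m(t-h),\qquad f(t)=0\ \text{ if }\iota(t-h)\in D_3\text{ or }t\notin[-R,R+1]. \tag{4.4}
$$
For case (I) this uses that $W$ is constant on $D_5+(\tau,0)$ and that, for $|s|\le2$, we have $|\nabla W|\le C$ everywhere and $|W|\ge c$ outside $D_1$.

**Step 2:** We correct $y^0$.

If $\iota(t)\notin D_{3/2}$, then
$$\dot Z(t)/Z(t)=i\omega+O(\kappa),\qquad Z(t\pm1)/Z(t)=e^{\pm i\omega+O(\kappa/R)}.$$
Take $c_1$ small and $k_1$ large. At such times, $\arg Z$ then increases with speed in $[R/2,2R]$. Furthermore, $m$ changes by at most a factor $2$ when $t$ is shifted by $\pm1$ or by at most $1/R$.

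Let $\ell=1/(100R)$, and let $s_j$ be the zeros of $y^0$ with $|s_j|\le R+4$ and $\iota(s_j)\notin D_2$. The intervals $[s_j-2\ell,s_j+2\ell]$ are disjoint, and $|y^0|\le m/25$ on them. On their translates by $1$ we have $|y^0|\ge m/2$, since $\cos\omega\to0$. Thus Lemma 4.1 applies with $t_j=s_j+h$. For the resulting $b$ and for $g=f+Lb$, we obtain from (4.4)
$$
R|b(t)|+|g(t)|\le C\kappa\,m(t-h).
$$
If $b(t)\ne0$ and $\iota(t)\notin D_2$, then $m(t-h)\le Cm(t)$ in both cases. After decreasing $c_1$ and increasing $k_1$, we therefore have $|b(t)|\le m(t)/1000$ whenever $\iota(t)\notin D_2$. Put $y=y^0+b$.

**Step 3:** We define the controls.

Suppose that $g(t)\neq0$. Then $t$ or $t-1$ lies within $4\ell$ of a point where $f\ne0$. By (4.4), $|t-h|\le R+3$ and $\iota(t-h)\notin D_{5/2}$. Moreover, $|t-t_j|>\ell$ for all $j$, so $y^0$ has no zero within distance $\ell$ of $t-h$. Hence
$$|y^0(t-h)|\ge m(t-h)\sin\tfrac1{200}\quad\text{and}\quad|y(t-h)|\ge\tfrac1{300}m(t-h).$$
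It follows that $g=v\,y(\cdot-h)$, where $v$ is measurable, $|v|\le C\kappa$, and $v=0$ wherever $g=0$.

In case (I), equation (4.1) holds with $u_{p-1}=e^{-\nu\tau}v$, and $|y(t)|\le C$ for $|t|\le7k$. In case (II), $f$ vanishes within distance $4\ell$ of $\Gamma-\tau$, since $W$ is constant on $\Pi$. Thus $y=y^0$ on $\Gamma-\tau$. By (4.3), equation (4.1) holds with
$$u_p=e^{-\nu}v,\qquad u_{p-1}=e^{-\nu\tau-\kappa}\mathbf 1_\Gamma.$$
Since $e^\nu\asymp R=2\pi k+O(1)$, all assertions follow. $\square$

**Corollary 4.4.** *Consider (1.2) with any $\rho>0$. There are a control $u\in\mathcal U$, whose only nonzero component is $u_{p-1}(t)=O(t^{-\tau/2})$, and a solution with $x_t\ne0$ for all $t$ such that*
$$|x(t)|\le\exp\big(-\tfrac12t\log t+O(t)\big)\quad\text{for }t\to\infty.$$

*Proof.* Start with a large $k$ and apply (I) for $k,k+1,\dots$ on consecutive intervals of lengths $14k,14(k+1),\dots$. Each step uses the phase and the amplitude delivered by the previous one. The step with index $j$ multiplies the amplitude by $\exp(7j\operatorname{Re}(\lambda_j+\lambda_{j+1}))$. For large $j$ we have $t\asymp j^2$ on its interval, so both real parts equal $-\frac12\log t+O(1)$. Summation and the bounds in (I) give the claim. $\square$

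## 5. Finite Selgrade decompositions

We now prove the first main result. Apart from the planar case of Proposition 4.2, constant controls suffice.

**Theorem 5.1.** *Consider (1.1) with $\det A_p\ne0$ and $(n,p)\neq(1,1)$. Then $N(\rho,\sigma)<\infty$ for all $\rho>0$ and $0<\sigma<\|A_p^{-1}\|^{-1}$.*

*Proof.* A splitting remains a splitting when the range of the coefficients is restricted. Replacing $A_p$ by a nearby matrix and decreasing $\sigma$, we may assume that $A_p$ has simple eigenvalues. Suppose that there are splittings of dimensions $d\to\infty$. By Lemma 3.1(i), every fixed root is upper for large $d$. Below, $o(1)$ refers to $d\to\infty$.

**Case 1:** $p\ge2$. Fix an eigenvalue $\mu$ of $A_p$. Let $G$ be the closed subgroup of the unit circle generated by $e^{-2\pi i\tau}\neq1$. There is a real matrix $D$ such that
$$s(\zeta)=\operatorname{Re}(c_\mu w^*Dv\,\zeta)$$
does not vanish identically on $G$. If $\tau\ne1/2$, take $D=I$. If $\tau=1/2$ and $\mu$ is real, take $D=I$ and note that $c_\mu^2=-i/\mu$ is not real. If $\mu$ is not real, one of $I$ and $A_p$ works.

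Scale $D$ so that the controls $u_{p-1}=\alpha D$, $\alpha\in[0,1]$, are admissible and stay in the neighborhood of Lemma 3.2. Since $s$ has mean zero on $G$, there are $s_0>0$ and $\zeta_\pm\in G$ with $\pm s(\zeta_\pm)\ge s_0$. For fixed $\eta>0$ the sets
$$I_\pm=\{k\in\mathbb N\mid|e^{-2\pi ik\tau}-\zeta_\pm|<\eta\}$$
have bounded gaps, by minimality of the rotation on $G$.

Let $k\in I_-$ and $l\in I_+$ be the largest indices with upper roots for $u=0$. Let $k'\in I_-$ and $l'\in I_+$ be their successors. Then $k,l\to\infty$, and
$$\operatorname{Re}\lambda_{k'}<\operatorname{Re}\lambda_l,\qquad\operatorname{Re}\lambda_{l'}<\operatorname{Re}\lambda_k.$$
By (3.2), this implies $k/l\to1$ and
$$
\operatorname{Re}(\lambda_k-\lambda_{l'})\le\operatorname{Re}(\lambda_k-\lambda_{k'})+\operatorname{Re}(\lambda_l-\lambda_{l'})\le(C\eta+o(1))(2\pi k)^{\tau-1}.
$$
Again by (3.2), passing to $u_{p-1}=D$ decreases the left hand side by at least $(2s_0-C\eta-o(1))(2\pi k)^{\tau-1}$. For small $\eta$ and large $d$ it becomes negative. But $\lambda_k$ remains upper and $\lambda_{l'}$ remains lower, contradicting Lemma 3.1.

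**Case 2:** $p=1$, and $A_1$ has eigenvalues $\mu$ and $\mu'\notin\{\mu,\bar\mu\}$. Let $\lambda_k$ and $\lambda'_l$ be the last upper roots with positive index in the two chains. By (3.1), $\operatorname{Re}(\lambda_k-\lambda'_{l+1})\le o(1)$.

Let $E$ be the real spectral projection of $A_1$ for $\{\mu,\bar\mu\}$, and fix a small $\eta>0$. The control $u_1=-\eta A_1E$ replaces $\mu$ by $(1-\eta)\mu$ and leaves $\mu'$ unchanged. It turns the difference above into at most $\log(1-\eta)+o(1)<0$, again a contradiction.

**Case 3:** In the remaining case, $p=1$, $n=2$, and $\mu$ is not real. For all large $k$, Proposition 4.2 gives connections from $\lambda_k$ to $\lambda_{-k}$ and from $\lambda_{-k}$ to $\lambda_{k+1}$. By Lemma 3.1(iii), a splitting of large dimension would have infinitely many upper roots, which is impossible. $\square$

## 6. A similarity principle

This section proves the estimate behind the lower bound for (1.2). It says that a perturbation at the largest delay, of about $\kappa$ times the size of the spectral gap, costs at most a factor $e^{C\kappa}$. Unmarked norms refer to $L^2(\mathbb R)$.

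For large $k\in\mathbb N$ put
$$
R=R_k=2\pi k+\tfrac\pi2\operatorname{sgn}a,\qquad\nu=\log(R/|a|),\qquad\beta=\nu+a_0\in[1,2\log R].
$$
With $Sy=\operatorname{sgn}(a)\,y(\cdot-1)$, the operator in (4.1) for this $\nu$ is $L=\partial_t-\beta-RS$. The Fourier symbols are
$$\hat S(\xi)=-ie^{-i(\xi-R)},\qquad\hat L(\xi)=i\xi-\beta-R\hat S(\xi).$$
If $|\xi-R|\le1$, then $\operatorname{Im}\hat L(\xi)=\xi+R\cos(\xi-R)\ge R/2$. For all other $\xi\ge0$,
$$|\hat L(\xi)|\ge\big|\sqrt{\xi^2+\beta^2}-R\big|\ge|\xi-R|/2.$$
Since $L$ is real, it follows for all $\xi\in\mathbb R$ that
$$
|\hat L(\xi)|\ge\tfrac14\big(1+||\xi|-R|\big),\qquad R\,|\hat S(\xi)-i\operatorname{sgn}\xi|\le C\beta|\hat L(\xi)|. \tag{6.1}
$$
Let $P_\pm$ be the projections onto positive and negative frequencies. By (6.1), $L$ and $L^*$ are isomorphisms $H^1\to L^2$, and for $\phi\in H^1$
$$
\|\phi\|+\|(\partial_t-iR)P_+\phi\|+\frac R\beta\|(S\mp i)P_\pm\phi\|\le C\|L\phi\|=C\|L^*\phi\|. \tag{6.2}
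$$

**Proposition 6.1.** *There are $C_2,k_2>0$ such that the following holds for $k\ge k_2$ and $1\le\kappa\le R^{1/7}$. Let $y\in H^1(\mathbb R)$ be real, and let $v$ be real and measurable with compact support and $|v|\le\kappa$. Then there is a weight $m>0$, with $\log m$ bounded and $|\dot m|\le m$, such that*
$$
\|my\|\le e^{C_2\kappa}\,\|m(Ly-vSy)\|.
$$

*Proof.* We may assume $y\neq0$. Put $f=Ly-vSy$, $B=R^{1/3}$, and
$$\epsilon=\beta\kappa^2/B=\beta\kappa^2B^2/R.$$
Then $\epsilon\to0$ for $k\to\infty$, uniformly in $\kappa$.

**Step 1:** We pass to a complex equation.

Let $z=(1-iS)y$. Since $y$ and $v$ are real, we have pointwise $|z|\ge|y|$ and
$$|vSy-iS(vSy)|^2\le\kappa^2(|Sy|^2+|S^2y|^2)=\kappa^2|Sz|^2.$$
Hence there is a complex function $g$ with compact support and $|g|\le\kappa$ such that
$$
Lz=g\,Sz+(1-iS)f. \tag{6.3}
$$

**Step 2:** We solve a Cauchy–Riemann equation on $\mathcal C$.

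Fix a smooth $\chi\ge0$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define $\eta(r,s)=c_*\chi(Br)\chi(Bs)$ for $|r|\le\frac12$, with $c_*$ chosen such that $\int\eta(\iota(t))\,dt=1$. The time which the helix spends in a square of side $1/B$ or $2/B$ is $\asymp R/B^2$. Thus $c_*\asymp B^2/R$, and the compactly supported function
$$G(r,s)=\int_{\mathbb R}\eta\big((r,s)-\iota(t)\big)\,g(t)\,dt$$
satisfies $|\nabla^jG|\le C\kappa B^j$ for $j=0,1,2$. Its restriction to the helix is $\tilde g:=G\circ\iota=(\eta\circ\iota)*g$.

The operator $\partial_s-i\partial_r$ on $\mathcal C$ has the fundamental solution $K=\frac12\coth\pi(s-ir)$, and $K-\frac12\operatorname{sgn}s\in L^1(\mathcal C)$. Let $\Psi=K*G$ and $\Psi_0=(\frac12\operatorname{sgn}s)*G$. The function $\Psi_0$ is bounded and depends only on $s$. We have
$$
\Psi_s-i\Psi_r=G,\qquad|\Psi-\Psi_0|+|\Psi_0'|\le C\kappa,\qquad|\nabla^j\Psi|\le C\kappa B^j\quad(j=1,2). \tag{6.4}
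$$
Put $\psi=\Psi\circ\iota$ and $\delta=\psi-\psi(\cdot-1)$. Since $\iota(t-1)=\iota(t)-(0,1/R)$, Taylor's formula yields
$$
|\dot\psi|+R|\delta|\le C\kappa B,\qquad|R(1-e^{-\delta})-i\dot\psi-\tilde g|\le C\kappa^2B^2/R\le C\epsilon. \tag{6.5}
$$

**Step 3:** We divide by $e^\psi$.

Let $w=e^{-\psi}y$ and $F=e^{-\psi}z=w-ie^{-\delta}Sw$. Scaling $y$, we may assume $\|w\|=1$, so that $1\le\|F\|\le3$. We claim that $\varkappa:=\|e^{-\psi}f\|\ge c$. For the proof we may suppose $\varkappa\le1$.

For $\phi\in H^1$,
$$e^{-\psi}L(e^\psi\phi)=L\phi+\dot\psi\phi+R(1-e^{-\delta})S\phi.$$
For $\phi=w$ this gives $\|Lw\|\le C\kappa B$. For $\phi=F$ we obtain from (6.3)
$$
LF=\big[ge^{-\delta}-R(1-e^{-\delta})\big]SF-\dot\psi F+e^{-\psi}(1-iS)f. \tag{6.6}
$$
The function $F$ differs from $(1-iS)w=-i(S+i)w$ by at most $C\kappa B/R$ in norm. Applying (6.2) to $w$, we find
$$
\|P_-F\|+\|(S-i)F\|\le C\beta\kappa B/R=C\epsilon/(\kappa B).
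$$
Put $F_+=P_+F$; then $\|F_+\|\ge1/2$ for large $k$. The coefficients of $SF$ and $F$ in (6.6) are $O(\kappa B)$. We may therefore replace $SF$ by $iF_+$ and $F$ by $F_+$, with an error $O(\epsilon)$. Using (6.5), we arrive at
$$
\|LF-i(g-\tilde g)F_+\|\le C(\epsilon+\varkappa). \tag{6.7}
$$
In particular, $\|LF\|\le C\kappa$.

**Step 4:** The remaining term is small in a weak sense.

Let $\phi=(L^*)^{-1}F_+$, so that $\phi=P_+\phi$, and let $q=F_+\bar\phi$. Then
$$
\dot q=(\partial_t-iR)F_+\cdot\bar\phi+F_+\,\overline{(\partial_t-iR)\phi},\qquad q(\cdot-1)-q=SF_+\,\overline{S\phi}-(iF_+)\,\overline{(i\phi)}.
$$
Apply (6.2) to $F$ and to $\phi$. This gives $\|\phi\|\le C$ and
$$\|\dot q\|_{L^1}\le C\kappa,\qquad\|q(\cdot-1)-q\|_{L^1}\le C\beta\kappa/R.$$
Every $t$ in the support of $\eta\circ\iota$ has the form $j+t'$ with $j\in\mathbb Z$, $|j|\le2R/B$, and $|t'|\le1/B$. For such $t$ we get $\|q(\cdot+t)-q\|_{L^1}\le C\beta\kappa/B$. Consequently,
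$$\Big|\int(g-\tilde g)\,q\,dt\Big|\le C\beta\kappa^2/B=C\epsilon.$$
Together with (6.7), this shows
$$\tfrac14\le\|F_+\|^2=\langle LF,\phi\rangle\le C(\epsilon+\varkappa).$$
For large $k$ the claim $\varkappa\ge c$ follows.

We have proved $\|e^{-\psi}y\|\le C\|e^{-\psi}f\|$. By (6.4), the weight $m(t)=\exp(-\operatorname{Re}\Psi_0(t/R))$ has all the required properties. $\square$

## 7. The number of Selgrade bundles

We combine the weighted estimate with the connections of Section 4. The notation $R=R_k$, $\nu$, $L$, $S$ is that of Section 6. Let $d_k$ be the number of roots of $\lambda-a_0=ae^{-\lambda}$ with $\operatorname{Re}\lambda>-\nu$, counted with multiplicity. By (3.3), $d_k=2k+O(1)$.

**Lemma 7.1.** *For equation (1.2) there are $C_3,k_3>0$ with the following property. If $k\ge k_3$ and*
$$
\kappa:=1+\sigma R/|a|\le R^{1/7},\qquad C_3\,\rho R^\tau e^{C_2\kappa}\le\tfrac12, \tag{7.1}
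$$
*then there is a splitting of dimension $d_k$.*

*Proof.* By (6.1), the line $\operatorname{Re}\lambda=-\nu$ contains no root. Let $Y=V^+\oplus V^-$ be the corresponding decomposition. In view of Lemma 2.5, it suffices to exclude $\varepsilon$-chains for small $\varepsilon$. Constants $C'$ may depend on $k,\rho,\sigma$, but not on $\varepsilon$ or on the chain.

Given an $\varepsilon$-chain, set $u=0$ outside $[0,q]$ and extend $(\varphi_j)$ to $j\in\mathbb Z$ by exact orbits in $V^\pm$. Put $\eta_{j+1}=\varphi_{j+1}-\Phi_1(\theta_ju)\varphi_j$. Let $x^j$ be the solution with state $\varphi_j$ at time $j$, and define
$$x(t)=x^j(t)+(t-j)\,\eta_{j+1}(0)\quad\text{for }t\in[j,j+1].$$
This function is locally Lipschitz and not identically zero. Its states satisfy $x_j-\varphi_j=(1+\cdot)\eta_j(0)-\eta_j$. Denote by $r$ the defect of $x$ in (1.2). Then
$$
\|x_j-\varphi_j\|_Y\le C'\varepsilon\|\varphi_{j-1}\|_Y,\qquad|r|\le C'\varepsilon(\|\varphi_{j-1}\|_Y+\|\varphi_j\|_Y)\ \text{ on }[j,j+1]. \tag{7.2}
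$$

The function $y=e^{\nu t}x$ and its derivative decay exponentially at both ends, so $y\in H^1(\mathbb R)$. With $v=\operatorname{sgn}(a)e^\nu u_p$ we have $|v|\le\kappa$ and
$$Ly-vSy=\sum_{i<p}e^{\nu h_i}u_i\,y(\cdot-h_i)+e^{\nu t}r.$$
Let $m$ be the weight of Proposition 6.1, and put $M(t)=m(t)e^{\nu t}$. Since $|\dot m|\le m$, we obtain for a suitable $C_3$
$$
\|Mx\|\le e^{C_2\kappa}\big(C_3\rho R^\tau\|Mx\|+\|Mr\|\big)\le\tfrac12\|Mx\|+e^{C_2\kappa}\|Mr\|. \tag{7.3}
$$

The number $\Sigma=(\sum_jM(j)^2\|\varphi_j\|_Y^2)^{1/2}$ is finite. From (7.2), the equation, and the embedding $H^1\subset Y$ we get
$$
\|Mr\|\le C'\varepsilon\Sigma,\qquad\|M\dot x\|\le C'(\|Mx\|+\varepsilon\Sigma),\qquad\Sigma\le C'(\|Mx\|+\|M\dot x\|+\varepsilon\Sigma).
$$
For small $\varepsilon$ this implies $\Sigma\le C'\|Mx\|$, hence $\|Mr\|\le C'\varepsilon\|Mx\|$. Decreasing $\varepsilon$ once more, we contradict (7.3). $\square$

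**Theorem 7.2.** *Consider the scalar equation (1.2) with $a\ne0$, $p\ge2$, and $\tau=h_{p-1}$. There are $c,C,\delta_0>0$ such that, for $0<\rho\le\delta_0$ and $0\le\sigma\le\delta_0$,*
$$N(\rho,\sigma)\le C\,Q(\rho,\sigma).$$
*If in addition $\sigma\le|\log\rho|^{-6}$, then*
$$N(\rho,\sigma)\ge c\,Q(\rho,\sigma).$$
*In particular, $N(\rho,0)\asymp\rho^{-1/\tau}$ and $N(\rho,\rho)\asymp\rho^{-1}\log(1/\rho)$ for $\rho\to0$.*

*Proof.* Put $X=\sigma\rho^{-1/\tau}$. Then $Q=\rho^{-1/\tau}\log(1+X)/X$, where the quotient is $1$ for $X=0$. We have $Q\ge\min(\sigma^{-1},\rho^{-1/\tau})\log2$, so $Q$ is large when $\delta_0$ is small.

**Step 1:** The upper bound.

Let $k\ge C_4Q$ with a large constant $C_4$. If $X\le1$, then $C_1k^{-\tau}\le\rho$, so the control in Proposition 4.3(I) is admissible.

If $X>1$, put $\kappa=\sigma k/C_1$. For $C_4$ large and $\delta_0\le c_1C_1$ we have $k\ge1/\sigma$ and $\kappa\in[1,c_1k]$. The control in Proposition 4.3(II) satisfies $|u_p|\le\sigma$ and
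$$
|u_{p-1}|\le C_1\sigma^\tau(1+X)^{-C_4/C_1}=C_1\rho\,X^\tau(1+X)^{-C_4/C_1}\le\rho.
$$

Thus there is a connection from $\lambda_k$ to $\lambda_{k+1}$ for every $k\ge k_*:=\lceil C_4Q\rceil$. By Lemma 3.1, $\lambda_{k_*}$ is lower for every splitting. By (3.3), every splitting therefore has dimension at most $2k_*+O(1)$. Theorem 2.4(i) gives $N\le CQ$.

**Step 2:** The lower bound.

We verify (7.1) for all large $k$ with $R=R_k\le c_4Q$, where $c_4$ is a small constant. The inequality $\log(1+X)\le X/\sqrt{1+X}$ gives
$$
\rho R^\tau e^{C_2\kappa}\le c_4^\tau\,e^{C_2}(1+X)^{-\tau/2+c_4C_2/|a|}.
$$
For small $c_4$ this yields the second condition in (7.1).

The first condition is clear for $\sigma=0$. For $0<\sigma\le|\log\rho|^{-6}$ we have $\sigma Q\le C|\log\rho|\le C\sigma^{-1/6}$. Hence $R\le c_4C\sigma^{-7/6}$, that is,
$$\sigma R\le(c_4C)^{6/7}R^{1/7}.$$
So the first condition holds for small $c_4$ and all $k$ beyond a fixed bound.

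By Lemma 7.1, each of these $k$ gives a splitting of dimension $d_k=2k+O(1)$. At least $cQ$ of these dimensions are distinct, and Theorem 2.4(i) completes the proof. $\square$

**Remark 7.3.** For large $k$, consecutive real parts $\operatorname{Re}\lambda_k$ differ by $O(1/k)$, whereas
$$\frac{\partial\lambda_k}{\partial a}=\frac{\lambda_k-a_0}{a(1+\lambda_k-a_0)}\to\frac1a.$$
Hence, for small $\sigma>0$ and $k\ge C/\sigma$, every vertical line between $\lambda_k$ and $\lambda_{k+1}$ contains a root for some constant admissible control. So only $O(1/\sigma)$ splittings can be exponential dichotomies of $e^{\nu t}\Phi_t$ with an exponent $\nu$ independent of the control. For $\sigma=\rho$ their proportion among all splittings is $O(1/|\log\rho|)$.

**Remark 7.4.** We have not proved the lower bound $N\ge cQ$ for $\sigma>|\log\rho|^{-6}$. For $n\ge2$, and for scalar equations with nonzero intermediate coefficients $A_i$, our results give finiteness of $N$ but not its order. The case $n=p=1$ is not treated here.
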